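# Append-Only Top-k Memory with I.I.D. Keys: Vanishing Influence of Late Writes and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that writes what it infers from memory back into memory can copy one entry into many others. We ask whether top-$k$ retrieval limits this spread, whatever the writer does. We study append-only memories with fixed $k$ whose keys are i.i.d. from a non-atomic law on $\mathbb R^d$. Each key is also the query of its step, and memory acts on a step only through the retrieved entries. For every such law and every writer, the effect of omitting write $j$ on a bounded loss tends to zero as $j\to\infty$, uniformly over all later times. The reason is a locality theorem. For any $b<1/d$, with probability tending to one, all entries on which a typical query depends through reads after step $n$ lie within distance $n^{-b}$ of it. This also confines adversarial changes to a bounded number of entries. A rate of decay valid for all laws exists if and only if $d=1$ or $k=1$. If retrieved values may be rewritten, the conclusion fails: for $d=k=2$ and one fixed law, every write has worst-case influence one.

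## 1 Introduction

An incremental-memory predictor reads earlier entries and computes a new entry from them. A wrong entry can therefore keep affecting predictions through its copies, even when it is rarely retrieved itself. Such spread has been observed in language-model agents [4, 6].

Kasai [11] formalizes the problem by omitting one write and regenerating the later ones. Under bounded softmax retrieval, that paper shows that the direct effect of the omission decays while the effect of regeneration can persist. Its sufficient condition for regeneration to vanish assumes that later writes change little on average. Other retrieval rules and memory rewrites are left open.

We ask whether the retrieval rule itself can contain a write. We consider top-$k$ retrieval, which is common in agent memories. The writer may be a language model, so we impose no continuity, contraction or noise condition on it. Embedding distributions may be irregular, so we assume only that keys are i.i.d. and non-atomic in $\mathbb R^d$. The memory is append-only, each step queries at its own key, and memory affects a step only through the retrieved entries.

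When stored values are fixed, Stone's lemma [16] controls the influence of one entry for every key law. Regeneration requires the same control for whole chains of retrievals. Counting chains does not provide it. The expected number of chains from step $T$ back to step $j$ is of order $j^{-1}(T/j)^{k-1}$, which diverges with $T$ when $k\ge2$.

Our first result is that the chains nevertheless stay local (Theorem 4.1). For a typical query and any $b<1/d$, all chains of reads after step $n$ remain within distance $n^{-b}$ of the query. The exponent $1/d$ cannot be improved. It follows that the influence of write $j$ vanishes as $j\to\infty$, uniformly in the evaluation time and the writer (Theorem 4.2). An adversary who changes boundedly many entries at a late time affects a vanishing fraction of queries (Corollary 4.3).

Our second group of results marks the limits of this guarantee. Influence is $O(1/j)$ for every law if $d=1$ or $k=1$, and can decay arbitrarily slowly in all other cases (Theorem 5.1). If the writer may also rewrite the values it retrieves, decay fails for a fixed planar law with $k=2$ (Theorem 5.3).

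The closest locality result we know is due to Aldous [1]. It concerns $k=1$ and homogeneous planar keys, where there is a single chain. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Model and assumptions

Fix integers $d,k\ge1$. We write $B(x,r)$ for the closed Euclidean ball in $\mathbb R^d$. Ties in distance are broken by the lexicographic order of the keys.

### 2.1 Top-k memory model

**Q–R–U–W loop.** We use the query–read–update–write order of [11]. The input at step $t\ge1$ is $z_t=(x_t,\xi_t)$. Here $x_t\in\mathbb R^d$ is the *key*, and $\xi_t$ collects all other exogenous data, including writer randomness. Values and predictions lie in arbitrary measurable spaces. The memory starts empty, and each step proceeds as follows.

1. **Query (Q):** use $x_t$ as the query.
2. **Read (R):** retrieve the list $\mathcal R_t$ of the $k$ entries with keys nearest to $x_t$, or all entries if there are fewer than $k$.
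3. **Update (U):** form the prediction $r_t=U_t(z_{1:t},\mathcal R_t)$.
4. **Write (W):** append $(x_t,v_t)$, where $v_t=W_t(z_{1:t},\mathcal R_t)$.

**Conditions.** We use the following four conditions.

**(R1) Key law.** The keys are i.i.d. with a non-atomic law $\mu$.

**(R2) Exogenous addressing.** In every run, the query and key of step $t$ are $x_t$.

**(R3) Access through retrieval.** The maps $U_t,W_t$ are measurable and have only the displayed arguments.

**(R4) Append-only memory.** A step does not alter existing entries.

The readout may be a softmax over the retrieved entries at any temperature, a vote, or the output of a language model. Condition (R3) excludes a state that carries the result of one read directly into later steps. It also excludes the writer in [11, Example 4.5], which detects an omission by inspecting the memory length.

### 2.2 Retrieval graph and dependence radius

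Let $N_t(q)$ be the set of labels of the $\min\{k,t-1\}$ keys among $x_1,\dots,x_{t-1}$ nearest to $q$. Write $t\to s$ if $s\in N_t(x_t)$. Write $T\leadsto j$ if a directed path leads from $T$ to $j$, and put

$$\pi_{j,T}:=\mathbb P(T\leadsto j).$$

For $q\in\mathbb R^d$, define the *dependence radius*

$$\varrho_n(q):=\sup\bigl\{\|x_{t_\ell}-q\|:\ \ell\ge1,\ \ t_1\in N_{t_0}(q),\ \ t_1\to\cdots\to t_\ell,\ \ t_{\ell-1}>n\bigr\}.$$

The supremum includes all evaluation times $t_0$. It covers every entry on which an answer to $q$ can ever depend through reads made after step $n$.

## 3 Single-write causal comparisons

**Regenerated-write comparison.** As in [11], the *regenerated run* has the same inputs as the original run, omits the append at step $j$, and recomputes all later steps. Its predictions are denoted by $r_t^{\mathrm R}$. Let $\ell_T$ be a measurable loss with values in $[0,1]$, which may depend on the inputs and on an exogenous target. For $T>j$, the *signed single-write influence* is

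$$D_{j,T}:=\mathbb E\bigl[\ell_T(r_T^{\mathrm R})-\ell_T(r_T)\bigr].$$

**Proposition 3.1** (Worst-case influence). *Under (R1)–(R4),*
$$|D_{j,T}|\le\mathbb P(r_T^{\mathrm R}\ne r_T)\le\pi_{j,T}.$$
*For each $j$, a system with binary values and squared loss has $D_{j,T}=\pi_{j,T}$ for all $T>j$.*

Thus $\pi_{j,T}$ is exactly the largest influence over all systems with key law $\mu$.

**Tampering.** A *tampering after step $n$* is any sequence of deletions, insertions and value changes made after the read of step $n$. The system continues to run on the altered memory. The tampering may depend on all past and future inputs. Let $F$ be the set of keys of the entries it touches. A query $q$ is *affected* if, at some step $T>n$, the lists retrieved at $q$ differ between the original and tampered runs.

**Lemma 3.2** (Affected queries). *Under (R1)–(R4), if $n\ge k$, every affected query $q$ is within distance $3\varrho_n(q)$ of $F$.*

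Both proofs are in Appendix B.

## 4 Locality and long-context influence

### 4.1 Locality of retrieval chains

**Theorem 4.1** (Locality). *For every $d$, $k$ and $0<b<1/d$, there are $C,\gamma>0$ with the following property. Assume (R1), and let $q\sim\mu$ be independent of the keys. Then, for every $n\ge1$,*

$$\mathbb P\bigl(\varrho_n(q)>n^{-b}\bigr)\le\varepsilon_n:=\inf_{K\ge1}\Bigl\{CK^dn^{-\gamma}+\mu(\|x\|>K)\Bigr\}.$$

*In particular, $\varepsilon_n\to0$ for every $\mu$, and $\varepsilon_n\le Cn^{-\gamma}$ for all laws on the unit ball.*

The proof is in Appendices C.1–C.2. No $b>1/d$ is possible. For uniform keys on a cube, even the nearest of the first $n$ keys is at distance of order $n^{-1/d}$.

The proof follows all chains backward in time and compares their logarithmic distance from $q$ with the elapsed logarithmic time. Short steps cannot gain on a sufficiently fast clock, even with branching. Long steps can gain, but each dyadic annulus around $q$ supplies only boundedly many of them over the entire history. Their times fluctuate independently in disjoint regions. These fluctuations leave gaps in the supply of long steps, and each gap stops all chains at once with constant probability. An escaping chain must cross order $\log n$ gaps.

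### 4.2 Vanishing influence

**Theorem 4.2** (Vanishing influence of late writes). *Assume (R1)–(R4), with losses in $[0,1]$. With $b$ and $\varepsilon_j$ as in Theorem 4.1,*

$$\sup_{T>j}|D_{j,T}|\le\sup_{T>j}\pi_{j,T}\le\varepsilon_j+\mathbb P\bigl(\|x_1-x_2\|\le j^{-b}\bigr)\longrightarrow0\qquad(j\to\infty).\tag{1}$$

*If $\mu$ has bounded support and $\sup_x\mu(B(x,r))=O(r^\beta)$ for some $\beta>0$, the bound is $O(j^{-\min\{\gamma,b\beta\}})$.*

The limit is taken in the write time. For fixed $j$, influence need not vanish as $T\to\infty$; see Theorem 5.1(i). The limit also holds if keys are conditionally i.i.d. and non-atomic given a latent variable, by conditioning and dominated convergence.

**Corollary 4.3** (Containment of tampering). *Assume (R1)–(R4) and $n\ge k$. For every tampering after step $n$ with $|F|\le m$, the affected queries lie in a set of expected $\mu$-measure at most*

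$$\varepsilon_n+m\sup_x\mu\bigl(B(x,3n^{-b})\bigr).$$

*For fixed $m$, this tends to zero as $n\to\infty$.*

The adversary may choose the keys and values, and the writer may copy a corrupted value whenever it retrieves one. Both proofs are in Appendix C.3.

## 5 Rates and memory rewrites

### 5.1 Existence of a distribution-free rate

**Theorem 5.1** (Rate dichotomy). *Assume (R1).*

(i) *If $k=1$, then $\pi_{j,T}=1/j$ for all $T>j$.*

(ii) *If $d=1$, then $\pi_{j,T}\le k(k+1)/j$ for all $T>j$.*

(iii) *Let $d,k\ge2$. For every $j$, some law has $\sup_T\pi_{j,T}\ge1/5$. Moreover, for every sequence $a_j\to0$, there is one compactly supported law with a density such that $\sup_T\pi_{j,T}\ge a_j$ for infinitely many $j$.*

The proof is in Appendices D.1–D.3. Part (iii) shows that a law-dependent term is needed in (1), even for bounded keys. The next result shows that no positive exponent $\gamma$ works for all $k$.

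**Proposition 5.2** (Small exponents under a small-ball bound). *For every $\epsilon>0$ there is a $k$ with the following property. For every sufficiently large $j$, some law on $[0,1]\times[0,2]$ satisfies $\mu(B(x,r))\le2r$ for all $x,r$ and has $\sup_T\pi_{j,T}\ge j^{-\epsilon}$.*

The proof is in Appendix D.4.

### 5.2 Failure under rewrites

Some agent memories update the entries they retrieve [17]. Replace (R4) by allowing step $t$ to overwrite the values in $\mathcal R_t$ with measurable functions of $(z_{1:t},\mathcal R_t)$. Keys stay fixed, and the regenerated run still omits only the append at step $j$. Let $\pi^{\mathrm{rw}}_{j,T}$ be the supremum of $|D_{j,T}|$ over these systems.

**Theorem 5.3** (Persistent influence with rewrites). *Let $d=k=2$. There is a non-atomic law $\mu$ such that*

$$\sup_{T>j}\pi^{\mathrm{rw}}_{j,T}=1\qquad\text{for every }j\ge1.$$

*Such laws form a residual set for the topology of weak convergence.*

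The proof is in Appendix D.5.

## 6 Conclusions and Future Directions

Under (R1)–(R4), top-$k$ retrieval contains late omissions and bounded late tampering for every writer. The guarantee for omissions has a distribution-free rate exactly when $\min\{d,k\}=1$. The append-only condition cannot be dropped.

The exponent $\gamma$ produced by the proof is very small and depends on the dimension, so the bounds are not numerical certificates for deployed systems. It remains to find the best exponent, to identify key laws under which rewrites are contained, and to treat queries that depend on retrieved values.

# Supplementary Material

## A Related work and positioning (Section 1)

**Write omission.** The intervention and the signed influence are taken from Kasai [11]. That model allows queries to depend on stored values and uses softmax over the entire memory. Ours restricts addressing and access, and derives decay without any hypothesis on how much later values change.

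**Stability of nearest-neighbor rules.** Stone's lemma [16] bounds the number of points that have a given point among their $k$ nearest neighbors. Deletion stability [8] and poisoning certificates [10] also concern one retrieval from data with fixed values. Theorem 4.1 concerns the transitive closure of all later retrievals. The mixture step in Theorem 5.1(iii) follows the usual pattern of slow-rate theorems [7, Chapter 7].

**On-line nearest-neighbor graphs.** For $k=1$, the retrieval graph is the on-line nearest-neighbor tree [15, 13]. Huang [9] studies nearest-predecessor graphs on the integers. Aldous [1, Proposition 4] bounds ancestor displacement for $k=1$ and homogeneous planar arrivals, with no loss in the exponent. Basdevant et al. [3] study the associated coloring for uniform arrivals. We borrow from [1] the reversed filtration that reveals positions but hides earlier arrival times. The observation that only the first arrivals in a small cell can have distant neighbors is a standard covering argument; see [12]. The barrier argument of Lemma C.1 is what allows both branching and an arbitrary law.

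**Self-written agent memories.** Chen et al. [4] measure the capture of an append-only store under uniform retrieval, and report that embedding-based ranking changes the outcome. Poisoning and self-replicating entries are demonstrated in [5, 6]. Corollary 4.3 concerns queries drawn from $\mu$. It does not protect queries that an attacker steers toward a poisoned key.

## B Single-write causal comparisons (Section 3)

*Proof of Proposition 3.1.* We show by induction on $t$ that $\mathcal R_t$ is the same in both runs unless $t\leadsto j$. If $t\not\leadsto j$, then $j\notin N_t(x_t)$, so removing entry $j$ does not change the retrieved labels. None of these labels has a path to $j$, so their values agree by induction. This proves the inequalities.

For equality, let $r_t$ be the maximum retrieved value, with $\max\varnothing=0$. Put $v_t=r_t$ for $t\ne j$, put $v_j=1$, and use the loss $(r-1)^2$. All regenerated predictions are $0$. The original prediction at $T$ is $1$ exactly when $T\leadsto j$. □

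*Proof of Lemma 3.2.* Suppose that $B(q,3\varrho_n(q))$ misses $F$, and fix $T>n$. Consider the read at $q$ at step $T$, together with all reads after step $n$ that are reachable from it in the original graph. Each of these reads has its query and its $k$ returned keys in $B(q,\varrho_n(q))$.

Any key at least as close to such a query as one of its returned keys therefore lies in $B(q,3\varrho_n(q))$. Hence each of these reads returns the same labels in the tampered run, and none of the returned entries was touched directly. Their values were either written by step $n$ or computed from an earlier read in the same family. They agree by induction on time. □

## C Locality and long-context influence (Section 4)

Give $x_i$ the $i$th arrival time $t(x_i)$ of an independent unit-rate Poisson process. The pairs $(x_i,t(x_i))$ form a Poisson process of intensity $\mu(dx)\,dt$. Keys are almost surely distinct, so we identify a point with its key and write $x\to x'$ for edges of the retrieval graph.

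### C.1 A barrier lemma

**Lemma C.1** (Barrier). *For every $d$, $k$ and $\eta\in(0,1)$ there are $C,\gamma>0$ such that, for every non-atomic $\mu$, every $q\in\mathbb R^d$, and all real $r>0$ and $n\ge1$, the probability that both of the following hold is at most $Cn^{-\gamma}$.*

(a) *The ball $B(q,r)$ contains more than $k$ points that arrive before time $n$.*

(b) *There is a path $x^0\to\cdots\to x^\ell$ with $x^0\in B(q,r)$, $t(x^0)<n^2$, $t(x^{\ell-1})\ge n$, and $x^\ell\notin B(q,n^\eta r)$.*

*Proof.* Rescale so that $q=0$ and $r=1$. Positive constants $c,C$ depend only on $d,k,\eta$, and we may assume that $n$ is large. Put

$$\theta:=6k,\qquad\lambda:=\frac{\theta+4}{\eta},\qquad J:=k3^\lambda,\qquad\delta:=\frac1{32J},\qquad\rho(x):=\max\{1,\|x\|\}.$$

The *height* of a point $x$ is

$$u_x:=\lambda\log\rho(x)+\theta\log\bigl(t(x)/n^2\bigr).$$

**Step 1: cells and special points.** Partition $B(0,n^\eta)$ into $M\le C\log n$ Borel cells $Q$ such that
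$$\operatorname{diam}Q\le\rho_Q/\lambda,\qquad\text{where }\rho_Q:=\inf_Q\rho.$$
This is possible because the unit ball and each dyadic annulus need only boundedly many cells. Discard the $\mu$-null cells.

Color the points red or blue by independent fair coins. In each cell $Q$, *expose* the positions and times of the first $k$ red points, and let $\tau_Q$ be the last of these times. Let $\mathcal F$ be the σ-field generated by the exposed data.

Given $\mathcal F$, the unexposed points, with colors forgotten, form a Poisson process of intensity $g(x,t)\,\mu(dx)\,dt$. Here $g=1/2$ on each set $Q\times(0,\tau_Q)$, and $g=1$ elsewhere.

A point in a cell is *special* if it is exposed or is among the first $k$ points of its cell. Otherwise it is *ordinary*. A cell $Q$ has at most $2k$ special points, all arriving by time $\tau_Q$. For $h\in\mathbb Z$, define

$$S_Q(h):=\sum_{x\in Q\text{ special}}e^{-|u_x-h|},\qquad S(h):=\sum_QS_Q(h),\qquad\bar S(h):=\mathbb E[S(h)\mid\mathcal F].$$

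Different cells are independent. Summing a geometric series gives

$$\sum_{h\in\mathbb Z}S_Q(h)\le5k.\tag{C.1}$$

**Step 2: many levels are far from all special heights.** Let $\mathcal H:=\mathbb Z\cap(3\log n,4\log n]$. We first show that

$$\mathbb P\bigl(\bar S(h)\le\delta/16\bigr)\ge c\quad\text{for at least half of the }h\in\mathcal H.\tag{C.2}$$

Put $\bar u_Q:=\lambda\log\rho_Q-\theta\log(\mu(Q)n^2)$. For $x\in Q$,

$$0\le u_x-\bar u_Q-\theta\log\bigl(\mu(Q)t(x)\bigr)\le1.\tag{C.3}$$

For special $x$, the number $\mu(Q)t(x)$ lies between two variables. The lower one is the rescaled first arrival in $Q$, a standard exponential variable $\mathcal E$. The upper one is $\mu(Q)\tau_Q=2\Gamma$, where $\Gamma$ has the Gamma$(k,1)$ law. With $\alpha:=1/(4\theta)$, (C.3) gives
$$e^{2\alpha|u_x-\bar u_Q|}\le e\bigl(\mathcal E^{-1/2}+(2\Gamma)^{1/2}\bigr).$$
The right side is integrable. Since $2\alpha\le1$, the triangle inequality yields

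$$\mathbb ES_Q(h)\le Ce^{-2\alpha|\bar u_Q-h|}.$$

Let $\Delta(h):=\sum_Qe^{-\alpha|\bar u_Q-h|}$. Then $\sum_h\Delta(h)\le CM$, so at least half of the $h\in\mathcal H$ satisfy $\Delta(h)\le\Delta_0$ for a constant $\Delta_0$. Fix such an $h$. Call a cell *far* if $|\bar u_Q-h|>R$, and *near* otherwise.

The far cells contribute at most $C\Delta_0e^{-\alpha R}$ to $\mathbb E\bar S(h)$. Choose the constant $R$ so that this is at most $\delta/64$. By Markov's inequality, their contribution to $\bar S(h)$ is at most $\delta/32$ with probability at least $1/2$.

There are at most $M_0:=\Delta_0e^{\alpha R}$ near cells. If a near cell has $\mu(Q)\tau_Q\le\omega$, then (C.3) gives $S_Q(h)\le2ke^{R+1}\omega^\theta$. Choose the constant $\omega>0$ so that this is at most $\delta/(32M_0)$. The event $\{\mu(Q)\tau_Q\le\omega\}$ belongs to $\mathcal F$ and has constant probability $p_0=\mathbb P(2\Gamma\le\omega)>0$. Independence of the cells proves (C.2) with $c=p_0^{M_0}/2$.

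Now consider

$$f:=\sum_{h\in\mathcal H}\bigl(1-8\bar S(h)/\delta\bigr)_+.$$

By (C.2), $\mathbb Ef\ge c\log n$. The variable $f$ is a function of the independent exposed data of the $M$ cells. By (C.1), changing the data of one cell changes $f$ by at most $L:=80k/\delta$. The bounded-differences inequality [14] states that
$$\mathbb P(f\le\mathbb Ef-u)\le e^{-2u^2/(ML^2)}.$$
Hence $f\ge c\log n$ outside an event of probability at most $n^{-c}$.

At least $f$ levels have $\bar S(h)\le\delta/8$. Outside the exceptional event, we can therefore choose $\mathcal F$-measurable levels $h_0<\dots<h_G$ in $\mathcal H$, with $G=\lfloor c\log n\rfloor$, such that

$$h_i-h_{i-1}\ge\log(32J),\qquad\bar S(h_i)\le\delta/8.$$

Call $i\in\{1,\dots,G\}$ *quiet* if $S(h_i)\le\delta$. Given $\mathcal F$, the variables $Y_Q:=\sum_{i=1}^GS_Q(h_i)$ are independent and lie in $[0,5k]$. Their conditional means sum to at most $\delta G/8$.

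If fewer than $G/2$ indices are quiet, then $\sum_QY_Q>\delta G/2$. Apply Markov's inequality to $\exp(\sum_QY_Q/(5k))$, using $e^y\le1+2y$ on $[0,1]$. This gives

$$\mathbb P(\text{fewer than }G/2\text{ indices are quiet}\mid\mathcal F)\le e^{-\delta G/(20k)}.\tag{C.4}$$

**Step 3: backward exploration.** For $s\ge0$, call a point *present* if $t(x)<n^2e^{-s}$. Points are removed one at a time as $s$ increases. Let $\mathcal G_s$ be generated by $\mathcal F$, the positions and times of the points no longer present, and the unordered set of present positions.

Write $t=n^2e^{-s}$. Given $\mathcal G_s$, the arrival times of the present unexposed points are independent, with densities proportional to $g(x,\cdot)$ on $(0,t)$. Each such point is therefore removed at rate

$$\frac{t\,g(x,t)}{\int_0^tg(x,t')\,dt'}\le2.\tag{C.5}$$

Initially, mark all present points in $B(0,1)$. Whenever a marked point is removed, mark its $k$ nearest present points. These are exactly the points that it retrieved. Give each present marked point the weight $w_s(x):=\rho(x)^\lambda e^{-\theta s}$, and let $Z_s$ be the total weight. A marked point $x$ has weight $e^{u_x}$ when it is removed.

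Since $\mathbb EZ_0\le n^2$, we have $Z_0\le n^3$ outside an event of probability at most $1/n$. We work on $\{Z_0\le n^3\}\in\mathcal G_0$. Stop the exploration as soon as $Z_s\ge n^4$, or at most $k$ present points remain in $B(0,1)$, or $s=\log n$.

For $s\le\log n$, a marked point outside $B(0,n^\eta)$ has weight greater than $n^{\lambda\eta-\theta}=n^4$. This has two consequences. Before the stop, all marked points lie in cells. If (a) and (b) hold, the stopped process reaches $n^4$.

Up to and including the stop, a removed marked point $x$ has at least $k$ predecessors in $B(0,1)$. Thus $x\to x'$ implies $\|x'-x\|\le\|x\|+1$, and hence $\rho(x')\le3\rho(x)$. The removal deletes the weight $w_s(x)$ and adds at most $Jw_s(x)$. In particular,

$$Z_s\le JZ_{s-}.\tag{C.6}$$

If $x$ is ordinary, it has $k$ predecessors in its own cell. Then $\rho(x')\le(1+1/\lambda)\rho(x)$, and the removal adds at most $ek\,w_s(x)$.

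Define

$$I_s:=J\sum e^{u_x},$$

where the sum is over the marked special points removed by time $s$. Special removals do not increase $Z-I$. By (C.5), ordinary removals increase it at expected rate at most $2ekZ$. The weights decay at total rate $\theta Z\ge2ekZ$. The stopped process $Z-I$ is bounded, so it is a supermartingale.

**Step 4: each quiet level is a barrier.** Let $\sigma_i$ be the first time at which the stopped process has $Z_s\ge e^{h_i}$, with $\sigma_i=\infty$ if there is no such time. For $1\le i\le G$, put

$$E_i:=\{\sigma_i<\infty,\ I_{\sigma_i}\le e^{h_i}/32\}\in\mathcal G_{\sigma_i}.$$

Consider the process

$$Y_s:=\bigl(Z_s-I_s+e^{h_i}/32\bigr)\,\mathbf 1\{I_s\le e^{h_i}/32\}.$$

It is nonnegative. It is also a supermartingale, because special removals can only decrease it and, until it is set to zero, its other increments are those of $Z$.

By (C.6) and the spacing of the levels,
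$$Y_{\sigma_{i-1}}\le Je^{h_{i-1}}+e^{h_i}/32\le e^{h_i}/16.$$
On $E_i$ we have $Y_{\sigma_i}\ge e^{h_i}$. Optional stopping gives

$$\mathbb P(E_i\mid\mathcal G_{\sigma_{i-1}})\le1/16.$$

Successive conditioning and a union bound over sets of indices now yield

$$\mathbb P(\text{at least }G/2\text{ of the }E_i\text{ occur})\le2^G16^{-G/2}=2^{-G}.\tag{C.7}$$

Finally, suppose that $\sigma_i<\infty$. A marked special point removed at a time $s\le\sigma_i$ has $e^{u_x}\le Z_{s-}\le e^{h_i}$. Therefore $e^{u_x}=e^{h_i}e^{-|u_x-h_i|}$, and

$$I_{\sigma_i}\le Je^{h_i}S(h_i).$$

If $i$ is quiet, $E_i$ follows. Under (a) and (b) all $\sigma_i$ are finite, so $E_i$ occurs for every quiet $i$. Combining (C.4) and (C.7) with the two earlier exceptional events bounds the probability of (a) and (b) by
$$n^{-c}+n^{-1}+e^{-\delta G/(20k)}+2^{-G}\le Cn^{-\gamma}.\qquad\square$$

### C.2 Proof of Theorem 4.1

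We may assume that $n$ is large. Choose $b'$ and $a$ with $b<b'<a<\min\{2b',1/d\}$. Put $\eta:=a-b'$ and $\kappa:=(1-ad)/2$. For $i\ge0$, set

$$n_i:=(n/2)^{2^i},\qquad r_i:=n_i^{-a},\qquad R_i:=n_i^\eta r_i=n_i^{-b'}.$$

Then $n_{i+1}=n_i^2$ and $R_{i+1}\le r_i\le R_i$.

**Good queries.** Call $q$ *good* if $\mu(B(q,r_i))\ge n_i^{\kappa-1}$ for every $i$. Cover $B(0,K)$ by at most $(CK/r_i)^d$ sets of diameter at most $r_i$. A covering set that contains a point violating the $i$th inequality has mass less than $n_i^{\kappa-1}$. Hence the queries that are not good have mass at most

$$\mu(\|x\|>K)+\sum_iCK^dn_i^{ad+\kappa-1}\le\mu(\|x\|>K)+CK^dn^{-\kappa}.$$

Fix a good $q$. The number of points in $B(q,r_i)$ that arrive before $n_i$ is Poisson with mean at least $n_i^\kappa$. It is at most $k$ with probability at most $Cn_i^{-\kappa}$.

Apply Lemma C.1 with $(n_i,r_i)$ and sum over $i$. After decreasing $\gamma$, we find an event of probability at least $1-Cn^{-\gamma}$ on which (a) holds and (b) fails at every scale $i$. We may also require $t(x_n)\ge n/2$, which fails with exponentially small probability. Work on this event.

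**Induction over scales.** Fix an evaluation step $T>n$. Regard $q$ as a vertex with time $t(x_T)$ and with edges to the keys labeled by $N_T(q)$. We prove the following claim by downward induction on $i$:

> If $q=x^0\to\cdots\to x^\ell$, with $\ell\ge1$ and $t(x^{\ell-1})\ge n_i$, then $x^\ell\in B(q,R_i)$.

The claim is vacuous when $n_i>t(x_T)$. Assume it for $i+1$, and take a path as in the claim for $i$. Let $m\ge1$ be the first index with $t(x^m)<n_{i+1}$, or let $m=\ell$ if there is none.

We have $x^m\in B(q,r_i)$. If $m=1$, this follows from (a). If $m>1$, it follows from the induction hypothesis and $R_{i+1}\le r_i$.

If $m=\ell$, we are done. Otherwise, the remaining path starts in $B(q,r_i)$ before time $n_i^2$. Since (b) fails, it ends in $B(q,R_i)$. This proves the claim.

The event used above does not depend on $T$, and every step after $n$ has time at least $n_0$. The claim for $i=0$ therefore gives $\varrho_n(q)\le(n/2)^{-b'}\le n^{-b}$. Integrating over $q$ proves the theorem. □

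### C.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* The probability $\pi_{j,T}$ is unchanged if the query $x_T$ is replaced by an independent $q\sim\mu$. A path from this query to $j$ implies $\|x_j-q\|\le\varrho_j(q)$. Thus

$$\pi_{j,T}\le\mathbb P\bigl(\varrho_j(q)>j^{-b}\bigr)+\mathbb P\bigl(\|x_j-q\|\le j^{-b}\bigr).$$

Theorem 4.1 and Proposition 3.1 give the inequalities in (1). The last term tends to $\mathbb P(x_1=x_2)=0$. Under the small-ball bound it is $O(j^{-b\beta})$. □

*Proof of Corollary 4.3.* By Lemma 3.2, the affected queries lie in
$$\{q:\varrho_n(q)>n^{-b}\}\cup\bigcup_{x\in F}B(x,3n^{-b}).$$
The first set does not depend on the tampering and has expected measure at most $\varepsilon_n$. For a non-atomic probability law on $\mathbb R^d$, $\sup_x\mu(B(x,r))\to0$ as $r\to0$. □

## D Rates and memory rewrites (Section 5)

### D.1 Proof of Theorem 5.1(i)–(ii)

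For $n<T$, let $A_n$ be the set of keys among $x_1,\dots,x_n$ that are retrieved at step $T$ or at a step $t>n$ with $T\leadsto t$. Then $T\leadsto j$ if and only if $x_j\in A_j$.

The set $A_n$ is determined by the unordered set $\{x_1,\dots,x_n\}$ and by $x_{n+1},\dots,x_T$. Given these data, $x_n$ is uniform on the unordered set. Hence

$$\pi_{j,T}=\mathbb E|A_j|/j.$$

If $x_n\notin A_n$, then $A_{n-1}=A_n$. Otherwise, $A_{n-1}$ is obtained by replacing $x_n$ with the keys it retrieved. For $k=1$ the size is always one, which proves (i).

For $d=1$, a key and the keys it retrieves are consecutive on the line. By induction, $A_n$ is a block of consecutive keys. Removing the $i$th key from one end extends that end by at most $(k-i+1)_+$ keys. Summing over $i$ and over both ends gives

$$\mathbb E|A_{n-1}|\le\Bigl(1-\frac1n\Bigr)\mathbb E|A_n|+\frac{k(k+1)}n.$$

Since $|A_{T-1}|\le k$, induction yields $\mathbb E|A_j|\le k(k+1)$. □

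### D.2 Lane models and their planar realization

A *lane law* is a law of a pair $(p,\ell)\in\mathbb R\times\mathbb Z_4$ whose *position* $p$ is non-atomic. We call $\ell$ the *lane*. A point $(p,\ell)$ *sees* $(p',\ell')$ if $p'<p$ and $\ell-\ell'\in\{0,1\}$ modulo $4$.

In an i.i.d. sequence, the *first link* of a point goes to the seen predecessor of highest position. Its *second link* goes to the next highest. A link is absent if there are too few seen predecessors.

**Lemma D.1** (Spiral realization). *Given a lane law, a horizon $T$ and $\epsilon>0$, there is a compactly supported planar law with a density and the following property. Its samples can be coupled with the lane samples so that, with probability at least $1-\epsilon$, all first and second links among the first $T$ points lead to the nearest and second-nearest preceding keys, respectively.*

*Proof.* Split the position axis into $N$ consecutive bins of equal probability. The first $T$ points have distinct bins with probability at least $1-T^2/N$. Map bin $m$ and lane $\ell$ to the complex number

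$$\psi(m,\ell):=\Lambda^m\exp\bigl(\mathrm i\,(m/N-\ell\pi/2)\bigr).$$

Let $y=\psi(m,\ell)$ and $x=\psi(m',\ell')$, with $m'<m$. Their angular difference is
$$\phi=(m-m')/N-(\ell-\ell')\pi/2.$$
Thus $\cos\phi>0$ exactly when $\ell-\ell'\in\{0,1\}$. In all cases $|\cos\phi|\ge c_N:=\min\{\sin(1/N),\cos1\}$. Moreover,

$$|y-x|^2-|y|^2=-|x||y|\bigl(2\cos\phi-|x|/|y|\bigr).$$

Take $\Lambda>2/c_N$. The displayed quantity is positive for unseen points in lower bins, and also for all points in higher bins. For seen points it lies in $[-2|x||y|,-c_N|x||y|]$, so it decreases strictly as the bin increases. This is the required ordering.

The inequalities are strict. They persist when each $\psi(m,\ell)$ is spread uniformly over a sufficiently small disc. □

**Lemma D.2** (Entry into lane 2). *Suppose that only lanes 2 and 3 occur in $(p-\delta,p)$, each with a density bounded above and away from zero there. Place a lane-3 point at position $p$ at step $T$. With probability tending to one as $T\to\infty$, its chain of first links meets lane 2 inside $(p-\delta,p)$.*

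*Proof.* Call a point of the interval a record if it is higher than all its predecessors in the interval. Until it meets lane 2, the chain visits the records before step $T$ in reverse order. Almost surely there are infinitely many records. Given the positions, they lie in lane 2 independently, with probabilities bounded away from zero. Some record therefore lies in lane 2, and it precedes every sufficiently large $T$. □

### D.3 Proof of Theorem 5.1(iii)

**Lemma D.3** (Large influence in a lane model). *For every $J$ there are a lane law and a $T_0$ such that, for all $j\le J$ and $T\ge T_0$, a path of links leads from $T$ to $j$ with probability at least $0.24$.*

*Proof.* Let $\delta,\eta>0$ be small, let $\nu$ be large, and put $\beta:=\nu^{-2/3}$. The law has three parts.

- With probability $(1-\eta)/2$, the point is uniform on $(0,1)$ in lane 0.
- With probability $(1-\eta)/2$, it is uniform on $(1,2)$ in lane 3.
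- With probability $\eta$, it is *light*. The light density is proportional to $e^{-\nu p}$ on $(0,\infty)$ in lane 2 and to $\beta e^{-\nu p}$ on $(0,1)$ in lane 1.

The sequence of light points is independent of the other points and of the interleaving. We construct a path that runs through lanes 3, 2, 1 and 0, in this order.

**Step 1: the light points.** Give the light points Poisson arrival times. Let $y_0$ be the first light point with position above $1$. Its position is below $1+\delta$ with probability $1-e^{-\nu\delta}$.

Scan positions from $1$ down to $0$, keeping a threshold that starts at the arrival time of $y_0$. Make a *stop* at each light point that arrived before the current threshold. If the stop is in lane 2, reset the threshold to its arrival time.

The unscanned region is an unconditioned Poisson process. Given its position and all earlier stops, each stop is therefore in lane 1 with probability $\beta/(1+\beta)$.

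The lane-2 stops are the upper records in $(0,1)$ of an i.i.d. exponential sequence of rate $\nu$. By memorylessness, they form a Poisson process of rate $\nu$. The expected number of lane-1 stops is thus $\beta\nu$. The expected number of consecutive pairs of lane-1 stops is at most $\beta^2\nu$, which tends to zero.

A fixed subinterval of $(0,1)$ of length $\delta$ contains at least $\lfloor\nu\delta/2\rfloor$ stops with probability tending to one. The probability that this many exist and the first $\lfloor\nu\delta/2\rfloor$ all lie in lane 2 is at most $(1+\beta)^{-\lfloor\nu\delta/2\rfloor}\to0$. Hence the subinterval contains a lane-1 stop with probability tending to one.

Suppose that no two consecutive stops lie in lane 1. From $y_0$ or any lane-2 stop, the first link goes to the next stop. If that stop is in lane 1, the second link goes to the following stop, which is in lane 2. Every stop is then reachable from $y_0$.

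**Step 2: reaching $j$.** With probability at least $1/2-O(J\delta+J\eta)$, point $j$ is in lane 0 at a position $p<1-\delta$, and no earlier point is light or lies in $(p,p+\delta)$.

On this event, every point of lane 0 or 1 in $(p,p+\delta)$ arrives after point $j$ and sees it. Its first link goes to $j$ or to another such point. In particular, a lane-1 stop in this interval has a path to $j$.

**Step 3: leaving $T$.** Independently of the earlier points, point $T$ is in lane 3 at a position above $1+2\delta$ with probability at least $1/2-O(\delta+\eta)$. By Lemma D.2, its chain then meets lane 2 above $1+\delta$ with probability tending to one.

All lane-2 points above $y_0$ arrive after $y_0$ and see it, and lane 1 is absent there. The chain of first links therefore continues to $y_0$.

Choose $\delta$ and $\eta$ small, then $\nu$ large, and then $T_0$ large. The three steps give a path with probability at least $0.24$, for each $j\le J$ and $T\ge T_0$. □

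*Proof of Theorem 5.1(iii).* Increasing $k$ only adds edges. For $d>2$, embed the plane in $\mathbb R^d$ and use small balls in place of the discs in Lemma D.1. It therefore suffices to treat $d=k=2$. Lemmas D.1 and D.3 give the first assertion.

For the second assertion, choose increasing $J_i$, $i\ge1$, with $a_{J_i}\le4^{-i}/5$. Apply Lemma D.3 with $J=J_i$, and call the resulting threshold $T_{0,i}$. Choose $T_i>J_i$ so that a Binomial$(T_i-2,2^{-i})$ variable is at least $T_{0,i}$ with probability at least $0.99$.

Realize the $i$th lane law by Lemma D.1, with horizon $T_i$ and $\epsilon=0.01$. Rescale it into the disc of center $(4^{-i},0)$ and radius $4^{-i}/10$. Let $\mu$ be the mixture of these laws with weights $2^{-i}$. Each disc has diameter smaller than its distance from the others, so edges within a component remain edges for the mixture.

With probability $4^{-i}$, the keys $J_i$ and $T_i$ both lie in component $i$. Within that component, the first has arrival rank at most $J_i$. The second has arrival rank in $[T_{0,i},T_i]$ with probability at least $0.99$. Conditioning on all component labels gives

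$$\pi_{J_i,T_i}\ge4^{-i}\cdot0.99\cdot0.23\ge a_{J_i}.\qquad\square$$

### D.4 Proof of Proposition 5.2

In this proof, $c,C$ are positive absolute constants. For $0\le u\le1$, let the density of $\mu$ at $w=(u,y)$ be proportional to

$$y^{-5/2}\quad(1/j\le y\le1),\qquad(2-y)^{-3/2}\quad(1\le y\le2-j^{-3}),$$

and let it vanish elsewhere. The normalizing constant is of order $j^{3/2}$. The coordinate $u$ is uniform, so $\mu(B(x,r))\le2r$.

For $w$ in the support, put $h(w):=\min\{y,2-y\}$ and

$$m(w):=\begin{cases}j^{-3/2}y^{-1/2},&y\le1,\\ j^{-3/2}(2-y)^{1/2},&y\ge1.\end{cases}$$

The balls of radii $h(w)/10$ and $h(w)/2$ around $w$ both have mass between $c\,m(w)$ and $C\,m(w)$.

**A route from $j$ to $T$.** Let $T:=\lceil\sqrt k\,j^3\rceil+1$. With probability at least $c$, the key $x_j$ has $y\le2/j$ and the key $x_T$ has $y\ge2-2j^{-3}$. Condition on two such keys.

Choose points $w_0=x_j,\dots,w_L=x_T$ on the segment between them. Space them equally for the length element $|dw|/h(w)$, with spacing between $1/40$ and $1/30$. Then $L\le C\log j$ and $m(w_s)\le(1-c)m(w_{s-1})$.

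Write $h_s:=h(w_s)$. Put $n_s:=\lceil\sqrt k/m(w_s)\rceil$ for $s<L$, and $n_L:=T-1$. Note that $j\le n_0\le\dots\le n_L$. For $1\le s\le L$, let $H_s$ be the event that both of the following hold.

- Fewer than $k$ of the keys $x_t$ with $t\le n_s$ and $t\ne j$ lie in $B(w_s,h_s/2)$.
- If $s<L$, some key with label in $(n_{s-1},n_s]$ lies in $B(w_s,h_s/10)$.

Suppose that all $H_s$ hold. Choose one key from each small ball, with $x_j$ and $x_T$ at the ends. The $s$th key is within $0.3h_s$ of the previous one. The ball of that radius around it lies in $B(w_s,h_s/2)$ and contains at most $k$ of its predecessors. Hence $T\leadsto j$.

**Probability of the route.** The key $x_t$ matters only if it falls in one of the balls $B(w_s,h_s/2)$ with $n_s\ge t$. Their union has mass $p_t\le C\min\{1/j,\sqrt k/t\}$. For each $t$, replace the key's restriction to this union by an independent Poisson process with the same mean measure. This changes probabilities by at most $\sum_tp_t^2\le C\sqrt k/j$.

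After the replacement, each $H_s$ fails with probability at most
$$\epsilon_k:=C/\sqrt k+e^{-c\sqrt k}.$$
It is also independent of the family $\{H_{s'}:|s-s'|>C\}$, because the corresponding balls are disjoint from its own.

The Lovász local lemma [2] states the following. Suppose that each of $L$ events has probability at most $x(1-x)^D$ and is mutually independent of all but $D$ of the others. Then none occurs with probability at least $(1-x)^L$. For large $k$, it applies with $x=2\epsilon_k$. Therefore

$$\pi_{j,T}\ge c\bigl(j^{-C\epsilon_k}-C\sqrt k/j\bigr).$$

Choose $k$ with $C\epsilon_k<\min\{\epsilon,1\}$, and then let $j$ be large. □

### D.5 Proof of Theorem 5.3

Fix $j$. Use the binary system from the proof of Proposition 3.1, and let each step also overwrite its retrieved values with their maximum. Values never decrease. All regenerated predictions are $0$, so $D_{j,T}=\mathbb P(r_T=1)$.

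**Step 1: reduction to a density statement.** Let $\mathcal E_{j,T}$ be the set of key sequences of length $T$ whose pairwise distances are positive and distinct and for which $r_T=1$. This set is open, because the run depends only on the ordering of the distances. Hence

$$O_{j,\epsilon}:=\{\mu:\mu^{\otimes T}(\mathcal E_{j,T})>1-\epsilon\text{ for some }T>j\}$$

is weakly open. The non-atomic laws form a dense $G_\delta$ set, since $\mu\mapsto\mu^{\otimes2}\{x=x'\}$ is upper semicontinuous. By Baire's theorem, it suffices to show that each $O_{j,\epsilon}$ is dense.

Uniform laws on $N$ distinct sites $c_1,\dots,c_N$, with $N>10j/\epsilon$, are dense. We approximate such a law by members of $O_{j,\epsilon}$.

**Step 2: wires and gates.** Fix a unit vector $\mathbf e$ and an integer $R$ with $(3/4)^R<\epsilon/10$. For each ordered pair $a\ne b$, perform the following construction $R$ times. Let $P$ be the finite set of sites chosen so far, and choose $\rho>0$ with $B(c_b,10\rho)\cap P=\{c_b\}$.

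- Choose a point whose unique nearest site in $P$ is $c_a$. Join it to $c_b+2\rho\mathbf e$ by a simple polygonal path that avoids $P$ and the open disc of radius $2\rho$ around $c_b$.
- Add successive sites along this path, including its endpoints, with spacing smaller than the distance from the path to $P$. These sites form a *wire*.
- Add a *gate*, consisting of the outer site $c_b+1.1\rho\mathbf e$ and the inner site $c_b+0.9\rho\mathbf e$.

Each wire site and each gate is one *item*. Give the $i$th item mass $\eta^i$, divided equally between the two sites in the case of a gate. Spread each of these sites over a small disc.

**Step 3: clusters.** Replace each $c_b$ by a small copy of the spiral realization of a lane law with three uniform parts:

- a *root* on $(0,1)$ in lane 2, with relative mass $\epsilon/10$;
- a *light part* on $(1,2)$ in lane 2;
- the remaining mass on $(1,2)$ in lane 3.

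The light parts of all clusters together form one final item, whose mass is the next power of $\eta$. The clusters share equally all mass not assigned to wires and gates.

Rotate each spiral so that $\mathbf e$ has angle $3/2-\pi$ in the coordinates of Lemma D.1. Relative to the center of the spiral, $\mathbf e$ then has positive inner product with lane-2 keys and negative inner product with lane-3 keys. Take $\Lambda$ large, and take the copy and the discs small. The key of cluster $b$ nearest to one of its inner gate sites is then its highest lane-2 key, provided that one exists and bins are distinct.

As $\eta\to0$, the following ordering holds with probability tending to one. Step $j$ passes and every root receives a key before any item receives one. After that, each item receives two keys before any later item receives one.

**Step 4: propagation.** With probability at least $1-j/N-o(1)$ as $\eta\to0$, the key $x_j$ is the first key in some cluster $a$. Every later key in that cluster has its nearest predecessor there, so all entries of the cluster hold the value $1$.

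Every key of a wire leaving $a$ has its nearest predecessor in that wire or in cluster $a$. These entries hold $1$ as well.

Fix $b\ne a$. For each gate from $a$ to $b$, independently with probability $1/4$, the first key falls at the outer site and the second at the inner site. The first then retrieves a wire entry and receives $1$. The second retrieves the first and the highest lane-2 key $y^*$ of cluster $b$. It therefore rewrites the value at $y^*$ to $1$. With probability at least $1-\epsilon/10$, this happens for at least one of the $R$ gates.

The key $y^*$ lies in the root, because the light part is still empty. Every higher lane-2 key of the cluster arrives after the rewrite. Its first link goes to $y^*$ or to another such key. All keys of the light part therefore receive $1$ when they are written.

The query $x_T$ lies in lane 3 of some cluster with probability at least $1-\epsilon/10-o(1)$. If this is cluster $a$, then $r_T=1$. Otherwise, Lemma D.2 shows that its chain of first links meets the light part with probability tending to one as $T\to\infty$. When a gate from $a$ to that cluster has succeeded, this again gives $r_T=1$.

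Choose $\eta$ small and then $T$ large. Next choose the spiral realization for horizon $T$, and finally make the clusters and discs small enough to preserve all the strict distance comparisons above. The total failure probability is less than $\epsilon$. The resulting law has a density, so pairwise distances are almost surely distinct. It belongs to $O_{j,\epsilon}$ and can be made arbitrarily close to the uniform law on $c_1,\dots,c_N$. □
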